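# Approximating Substitution Patterns with Few Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demand models with few random coefficients are routinely used to predict substitution among many products. We ask how many coefficients these predictions require when the shock distribution is fixed in advance, while the mixing distribution and product fixed effects are unrestricted. For counterfactuals that remove at most $r$ products from a large market, the answer is $2r+1$. That many coefficients, placed on powers of one characteristic that distinguishes the products, approximate every random utility model. With $2r$ coefficients, the model reproduces in the worst case a vanishing fraction of $r$-th order substitution, even if the characteristics are fitted to the data. For mixed logit, the same threshold governs the first $r$ derivatives of smooth quasilinear demand at given prices. When each product is available independently with probability $\tau$, the worst-case average error with $K$ coefficients has exact order $(1-\tau)^{\lceil K/2\rceil}$ in large markets.

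## 1 Introduction

Random-coefficient models such as that of Berry, Levinsohn and Pakes (1995) are used to predict where consumers go when a product is withdrawn or repriced. Their usual justification is the approximation theorem of McFadden and Train (2000), which puts no bound on the number $K$ of random coefficients. Chang, Narita and Saito (2022, henceforth CNS) make the requirement explicit. To approximate every random utility model on choice sets that include all pairs and triples of $n$ products, the characteristic vectors must be affinely independent, so $K\ge n-1$.

Applications with many products cannot meet this condition. They also rarely concern choice from pairs and triples, since merger and assortment analyses typically change a few products in a large market. The practical question is what a model with $K$ much smaller than $n$ can and cannot predict. CNS document restricted substitution in examples with four products. They note, however, that their measure of the restriction becomes trivial once fixed effects are free.

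In this paper, we answer the question with free fixed effects and an unrestricted mixing distribution, for any absolutely continuous shock distribution fixed in advance. The results share one principle: *$K$ random coefficients can reproduce the top $\lceil K/2\rceil$ positions of every consumer's ranking and, in the worst case, almost nothing about the next position.*

Our main result (Theorem 1) concerns the choice sets that omit at most $r$ products. With $K=2r+1$ polynomial characteristics, every random utility model can be approximated, whatever $n$ is. With $K=2r$, there is a random utility model for which no choice of characteristics, fixed effects and mixing distribution reproduces more than a fraction $O(\sqrt{\log n/n})$ of $r$-th order substitution. For iid shocks, this rate is exact up to the logarithm. Thus three random coefficients can approximate the second-choice diversion ratios of any population, whereas two can misdirect almost all diverted consumers.

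Theorem 2 establishes the same threshold for prices. Mixed logit with $2r+1$ random coefficients can approximate the level and first $r$ derivatives of any smooth quasilinear demand system at given prices. In large markets, $2r$ coefficients cannot. Hence elasticities require three coefficients and curvature requires five.

Theorem 3 treats all choice sets at once. If each product is available independently with probability $\tau$, the worst-case average total variation error is at most $(1-\tau)^{\lceil K/2\rceil}$. In large markets this bound is tight up to a factor depending only on $\tau$. When all choice sets have equal weight, accuracy $\gamma$ for every $n$ therefore costs $2\log_2(1/\gamma)+O(1)$ coefficients.

The choice of characteristics matters as much as their number. Proposition 2 considers any fixed number of untransformed characteristics, drawn independently across products from a bounded density with bounded support. In the worst case, such a specification reproduces a vanishing fraction of first-order substitution.

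These are results on specification, not estimation. The positive results use large coefficients and do not cover normal mixing distributions. The negative results are worst-case statements for large $n$.

Section 2 sets up the model. Section 3 states the thresholds for removals and for prices. Section 4 gives the error across all choice sets, and Section 5 treats linear specifications. The appendix contains the proofs.

### Related Literature

The closest work is CNS. Their impossibility theorem relies on binary and ternary choice sets and does not bound the size of the error. Ours concern large choice sets, allow characteristics to be chosen after the target, and give rates. At the other extreme, fixed effects alone fit one choice set (Berry, 1994; Norets and Takahashi, 2013). Athey and Imbens (2007) ask how many unobserved characteristics are needed to rationalize choices, but without the restriction to a linear index. Lu and Saito (2022) study approximation on a continuous characteristic space. Conlon and Mortimer (2021) analyze diversion ratios, and Goldszmidt et al. (2026) show that common mixed-logit specifications constrain own-price elasticities. Chierichetti, Kumar and Tomkins (2021) bound the number of rankings needed for approximation, rather than the dimension of tastes.

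Our positive results adapt the classical squared-polynomial construction of neighborly polytopes (Gale, 1963). Wang et al. (2026) use it to show that $\min\{2k,n-1\}$ dimensions are necessary and sufficient to retrieve every set of at most $k$ items by deterministic inner products. Ohsaka and Togashi (2023) count the rankings that inner products can represent. Such results do not by themselves limit choice probabilities, because shocks generate rankings that the characteristics cannot. For example, plain logit has no characteristics but exactly reproduces the uniform distribution over rankings.

Our main technical contribution, Lemma 3, is a bound that allows shocks, arbitrary mixing and fitted characteristics together. It combines the $k$-set bound of Clarkson and Shor (1989), concentration for self-bounding functions, and sign-pattern counting in the manner of Alon, Frankl and Rödl (1985). Arvanitakis, Chatziafratis and Luo (2026) also use random instances against fitted embeddings, in the setting of deterministic triplet comparisons.

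## 2 Model

**Alternatives and choice sets:** The set of products is $J=\{1,\dots,n\}$, where $n\ge2$. One of them may be an outside option. For $1\le r<n$, let $\mathcal D_r=\{J\setminus R:|R|\le r\}$. A *$t$-set* is a subset of $J$ with $t$ elements.

**Random utility models:** Given a distribution over strict rankings of $J$, let $\rho(D,j)$ be the probability that $j$ is the best element of $D$. Set $\rho(D,j)=0$ for $j\notin D$. We call $\rho$ a *random utility model* and write $\mathcal P$ for the set of these models.

**Specifications:** A specification $\theta=(x,\eta)$ consists of characteristics $x_j\in\mathbb R^K$ and fixed effects $\eta_j\in\mathbb R$, which do not depend on the choice set. Its systematic utilities form the set
$$U(\theta)=\{(\eta_j+\beta\cdot x_j)_{j\in J}:\beta\in\mathbb R^K\}.$$
Characteristics are *polynomial* if $x_j=(z_j,z_j^2,\dots,z_j^K)$ for distinct numbers $z_1,\dots,z_n$. Throughout, $K\ge1$ and
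$$h=\lceil K/2\rceil .$$

**Shocks:** A shock distribution $\mu$ is any absolutely continuous probability measure on $\mathbb R^J$. Shocks may be correlated and heteroskedastic.

**Definition 1.** A *random-coefficient additive random utility model (ARUM)* ranks products by $\eta_j+\beta\cdot x_j+\varepsilon_j$. Here $\varepsilon\sim\mu$, and $\beta$ is drawn independently from a Borel probability measure $m$. Let $\mathcal P_{ra}(\theta|\mu)$ be the set of resulting choice probabilities as $m$ varies. Let $\mathcal P_K(\mu)$ be the union of these sets over all specifications with $K$ characteristics.

Mixed logit is the case of iid type-I extreme-value shocks.

**Definition 2.** For an $r$-set $S$ and $j\notin S$, the *$r$-th order substitution* from $S$ to $j$ is
$$\sigma_\rho(S,j)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\rho(J\setminus R,j).$$
The *overlap* of $\hat\rho,\rho\in\mathcal P$ is
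$$O_r(\hat\rho,\rho)=\sum_{|S|=r,\ j\notin S}\min\{\sigma_{\hat\rho}(S,j),\sigma_\rho(S,j)\}.$$

The number $\sigma_\rho(S,j)$ is a Block and Marschak (1960) polynomial, and it depends only on choices from $\mathcal D_r$. By Möbius inversion, it is the probability that the set of products preferred to $j$ is exactly $S$. So $\sigma_\rho$ is a probability distribution on pairs $(S,j)$, and the overlap is one minus a total variation distance.

For $r=1$, $\sigma_\rho(\{l\},j)=\rho(J\setminus\{l\},j)-\rho(J,j)$ is the demand diverted to $j$ when $l$ is removed. The overlap is then the fraction of all such flows that $\rho$ reproduces.

## 3 Main Result

**Theorem 1.** *Fix $r\ge1$. There are constants $c,C>0$, depending only on $r$, such that the following hold for every $n>r$ and every shock distribution $\mu$.*

*(i) Let $K\ge2r+1$ and fix any polynomial characteristics. On $\mathcal D_r$, every random utility model is a limit of random-coefficient ARUMs with these characteristics, shock distribution $\mu$, and suitable fixed effects.*

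*(ii) If $K\le2r$, there exists $\hat\rho\in\mathcal P$ such that*
$$O_r(\hat\rho,\rho)\le C\,n^{-(r+1-h)/2}\sqrt{\log n}\qquad\text{for all }\rho\in\mathcal P_K(\mu).$$

*(iii) Suppose $K\le 2r$ is even, the shocks are iid, and $n$ is large. Then for every $\hat\rho\in\mathcal P$ there exists $\rho\in\mathcal P_K(\mu)$ with $O_r(\hat\rho,\rho)\ge c\,n^{-(r+1-h)/2}$.*

In (ii) we have $h\le r$, so the bound tends to zero. In a large market, the single coefficient that takes $K$ from $2r$ to $2r+1$ raises the guaranteed overlap from nearly zero to one.

Two remarks are in order. First, (ii) covers every way of constructing characteristics, including polynomials, splines, latent factors and embeddings trained on $\hat\rho$ itself. The target needs no special design: in the proof, each consumer type's $r+1$ favorite products are drawn uniformly at random.

Second, $\mu$ must be fixed before the target. A researcher who could choose an arbitrary $\mu$ afterwards would fit any random utility model with the shocks alone.

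### 3.1 Maximal Substitution and Approximation Failure

CNS compute the largest flow that a specification allows between two given products. Fixed effects can make any one such flow close to one. The next result shows that they cannot do so for many flows at once.

**Proposition 1.** *There is $C=C(r,K)$ such that, for every $n>r$, every specification $\theta$ with $K$ characteristics, and every $\mu$,*
$$\sum_{|S|=r,\ j\notin S}\ \sup_{\rho\in\mathcal P_{ra}(\theta|\mu)}\sigma_\rho(S,j)\le Cn^{h}.$$

The sum has order $n^{r+1}$ terms. For instance, when $K\le 2$, the maximal substitution between two products is $O(1/n)$ on average over pairs.

The proposition explains Theorem 1(ii). When $h\le r$, the model can direct consumers accurately along only a small fraction of flows. It reaches the others through shocks, which also send consumers along flows that the target does not contain. The difficult step is to show that fitting $\theta$ to the target does not avoid this problem.

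### 3.2 Additional Result for Price Changes

Let $p\in\mathbb R^J$ be a vector of price changes from a given baseline. A *smooth quasilinear demand system* has shares
$$\hat s_j(p)=\Pr(v_j-p_j>v_l-p_l\text{ for all }l\ne j),$$
where $v$ has a $C^r$ density whose partial derivatives up to order $r$ are integrable.

Write $\Lambda_j(w)=e^{w_j}/\sum_le^{w_l}$. A *mixed-logit demand system* has shares
$$s_j(p)=\int\Lambda_j\big((\eta_l+\beta\cdot x_l-\alpha p_l)_{l\in J}\big)\,dm(\alpha,\beta),$$
where $\alpha>0$ and $\int\alpha^r\,dm<\infty$. If the baseline price carries a random coefficient, it counts as one of the $K$ characteristics.

The counterpart of $\sigma_\rho(S,j)$ is the cross-price derivative $\partial_Ss_j(0)$, taken once in each $p_l$ with $l\in S$. Normalize these derivatives to sum to one over all $(S,j)$ with $|S|=r$ and $j\notin S$. Define their overlap $O_r(\hat s,s)$ as in Definition 2.

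**Theorem 2.** *Fix $r\ge1$ and let $n>r$.*

*(i) Let $K\ge2r+1$ and fix any polynomial characteristics. For every smooth quasilinear $\hat s$, there is a sequence of mixed-logit demand systems with these characteristics and nonrandom $\alpha$ whose shares and partial derivatives up to order $r$ at $p=0$ converge to those of $\hat s$.*

*(ii) If $K\le2r$, there is a smooth quasilinear $\hat s$ such that*
$$O_r(\hat s,s)\le C\,n^{-(r+1-h)/2}\sqrt{\log n}$$
*for every mixed-logit demand system $s$ with $K$ characteristics. The constant $C$ depends only on $r$.*

Matching levels and first derivatives at a point is the classical criterion for a flexible functional form (Diewert, 1971). For quasilinear discrete choice, three is thus the least number of random coefficients with which mixed logit meets this criterion, to arbitrary accuracy, for every $n$.

## 4 Approximation Errors across All Choice Sets

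Fix $\tau\in(0,1)$, and let $D$ contain each product independently with probability $\tau$. Define
$$d_\tau(\hat\rho,\rho)=\mathbb E\Big[\tfrac12\sum_{j}|\hat\rho(D,j)-\rho(D,j)|\Big],\qquad \mathcal E_n(K|\mu)=\sup_{\hat\rho\in\mathcal P}\ \inf_{\rho\in\mathcal P_K(\mu)}d_\tau(\hat\rho,\rho).$$
At $\tau=1/2$, all choice sets have equal weight, and $d_\tau$ is the $\ell_1$ distance of CNS up to normalization.

**Theorem 3.** *(i) For all $n$, $K$ and $\mu$, we have $\mathcal E_n(K|\mu)\le(1-\tau)^h$. The bound holds even if the characteristics are restricted to any given polynomial ones.*

*(ii) There is $c=c(\tau)>0$ such that $\mathcal E_n(K|\mu)\ge c\,(1-\tau)^h$ for every $K$, every $n\ge n_0(K,\tau)$ and every $\mu$.*

Solving the two bounds for $K$ gives the following.

**Corollary 1.** *The least $K$ for which mixed logit has error at most $\gamma\in(0,1)$ for every $n$ is*
$$\frac{2\log(1/\gamma)}{\log(1/(1-\tau))}+O(1),$$
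*where the last term is bounded by a constant depending only on $\tau$.*

For example, at $\tau=1/2$, thirteen coefficients keep the error below one percent in a market of any size. This is consistent with the impossibility theorem of CNS because pairs and triples carry little weight when $n$ is large.

## 5 Application to Linear Specifications

Applied work usually places random coefficients on several different attributes, rather than on powers of one attribute. The next result shows that this choice can be costly.

**Proposition 2.** *Fix any $K$, and draw $x_1,\dots,x_n$ independently from a fixed bounded density with bounded support in $\mathbb R^K$. There is a constant $C$ such that the following holds with probability tending to one. For every $\mu$, there exists $\hat\rho\in\mathcal P$ with*
$$O_1(\hat\rho,\rho)\le C\,n^{-1/(2K)}\log n\qquad\text{for all }\rho\in\bigcup_{\eta}\mathcal P_{ra}((x,\eta)|\mu).$$
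*The same bound holds for $O_1(\hat s,s)$, for some smooth quasilinear $\hat s$ and all mixed-logit demand systems $s$ with characteristics $x$.*

A cubic in one attribute therefore approximates every first-order substitution pattern. No fixed number of such attributes, entered linearly, guarantees even a positive fraction of the pattern as the market grows.

## Appendix: Proofs

## A Proofs of Theorems 1(i), 2(i) and 3(i)

**Lemma 1.** *Let $1\le t\le n$ and $K\ge2t-1$. Fix polynomial characteristics $x$ and a bounded set $V\subset\mathbb R^J$. There exists $\eta$ with the following property. For every $v\in V$ and every $t$-set $T$, the set $U(x,\eta)$ contains, up to an additive constant, a vector $u$ with $u_j=v_j$ on $T$ and $u_j\le v_j$ off $T$.*

*Proof.* Put $\eta_j=-Mz_j^{2t}$. Let $g$ be the polynomial of degree at most $t-1$ with $g(z_j)=v_j$ on $T$, and set
$$f(z)=g(z)-M\prod_{l\in T}(z-z_l)^2,\qquad u_j=f(z_j).$$
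The polynomial $f(z)+Mz^{2t}$ has degree at most $2t-1\le K$. Hence $u_j=\eta_j+\beta\cdot x_j+\text{constant}$ for some $\beta$.

On $T$ we have $u_j=v_j$. Off $T$, the product is bounded away from zero and $g(z_j)$ is bounded, uniformly in $v$ and $T$. One large $M$ therefore gives $u_j\le v_j$ in all cases. For each $T$, the vector $\beta$ is affine in $v$, so the construction is measurable. ∎

### A.1 Proofs of Theorems 1(i) and 3(i)

Identify each ranking with its vector $v$ of ranks, with the best product having rank $n$. Apply Lemma 1 with $T$ equal to the ranking's top $t$ products. Mix the resulting vectors $\beta$ with the target's probabilities, and multiply $\eta$ and every $\beta$ by $\alpha$. Call the resulting model $\rho_\alpha$.

If $\max_j|\varepsilon_j|<\alpha/2$, the consumer ranks $T$ first and in the correct order. Hence, for every $D$,
$$\limsup_{\alpha\to\infty}\tfrac12\sum_j|\hat\rho(D,j)-\rho_\alpha(D,j)|\le\Pr(T\cap D=\emptyset),$$
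where the probability is over the target's rankings.

For Theorem 1(i), take $t=r+1$. The right side is then zero on $\mathcal D_r$.

For Theorem 3(i), take $t=\min\{h,n\}$ and average over $D$. The bound is $(1-\tau)^h$ if $t=h$. If $t=n$, the error tends to zero on every choice set. ∎

### A.2 Proof of Theorem 2(i)

Let $f$ be the density of $v$. For every partial derivative $\partial$ of order $k\le r$,
$$\partial\hat s_j(0)=\int\partial f(v)\,1\{v_j=\max\nolimits_lv_l\}\,dv.$$
Multiplying $f$ by widening smooth cutoffs and renormalizing approximates each $\partial f$ in $L^1$. We may therefore assume that $f$ has compact support.

Put $t=r+1$. Let $u(v)$ be given by Lemma 1, with $T$ the top $t$ products under $v$. Define
$$s^\alpha(p)=\mathbb E\,\Lambda(\alpha(u(v)-p)),\qquad \tilde s^\alpha(p)=\mathbb E\,\Lambda(\alpha(v-p)).$$
The first is a mixed-logit demand system of the required form. For the second, dominated convergence gives
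$$\partial\tilde s^\alpha_j(0)=\int\partial f(v)\Lambda_j(\alpha v)\,dv\to\partial\hat s_j(0)\qquad\text{as }\alpha\to\infty.$$

If $n=t$, the two systems coincide. Otherwise, let $g(v)$ be the gap between the largest and the $(t+1)$-th largest coordinates of $v$. The vectors $\Lambda(\alpha u(v))$ and $\Lambda(\alpha v)$ are proportional on $T$, and each puts mass at most $ne^{-\alpha g(v)}$ off $T$. Every derivative of $\Lambda_j$ is a polynomial in $\Lambda$, and so is Lipschitz in $\Lambda$ on the simplex. Thus
$$|\partial s_j^\alpha(0)-\partial\tilde s_j^\alpha(0)|\le C\alpha^k\,\mathbb Ee^{-\alpha g(v)},$$
with $C$ independent of $\alpha$.

The event $g(v)\le y$ requires $t+1$ coordinates to lie within $y$ of each other. Since $f$ is bounded with bounded support, this event has probability $O(y^t)$. Hence $\mathbb Ee^{-\alpha g(v)}=O(\alpha^{-t})$, and the difference tends to zero because $k<t$. ∎

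## B Proofs of Theorems 1(ii), 2(ii), 3(ii) and the Propositions

Fix $t\ge2$. A $t$-set $T\subseteq D$ is the *top set* of $u$ in $D$ if $u_j>u_l$ for all $j\in T$ and $l\in D\setminus T$.

Let $\Theta$ be a class of specifications with $K$ characteristics. We say that $\Theta$ has *capacity $W$* if, for each $\theta\in\Theta$, $\varepsilon\in\mathbb R^J$ and $D\subseteq J$, at most $W$ different $t$-sets occur as the top set of $u+\varepsilon$ in $D$ as $u$ ranges over $U(\theta)$.

**Lemma 2.** *(a) The class of all specifications has capacity $Cn^h$, for some $C=C(t,K)\ge1$.*

*(b) Let $t=2$ and draw $x$ as in Proposition 2. With probability tending to one, the class $\{(x,\eta):\eta\in\mathbb R^J\}$ has capacity $Cn^{2-1/K}(\log n)^{1/K}$, for some constant $C\ge1$.*

Next, let $\varepsilon\sim\mu$, and let $D$ be an independent random subset of $J$ with any given distribution. Put
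$$q_u(T)=\Pr(T\text{ is the top set of }u+\varepsilon\text{ in }D).$$
Let $Q(\Theta)$ consist of all mixtures of the vectors $q_u$ in which $u$ ranges over $U(\theta)$ for a single $\theta\in\Theta$.

**Lemma 3.** *Let $n\ge n_0(t,K)$ and $L=10t(K+1)^2\log n$, and let $\Theta$ have capacity $W$. Let $T_1,\dots,T_N$ be independent random $t$-sets with $\sum_i\Pr(T_i=T)\le\lambda$ for every $T$. Suppose $N\le n^{t+1}$ and $0<A\le n^{t+1}$, and put*
$$a=2\sqrt{\lambda AWL}+2\lambda A.$$
*If $\zeta>0$ satisfies $\zeta\log(\zeta/(ea))\ge2nL$, then with probability at least $1-e^{-nL}$,*
$$\sum_{i=1}^N\min\{1,Aq(T_i)\}\le\zeta+1\qquad\text{for all }q\in Q(\Theta).$$

**Lemma 4.** *Fix $B\ge1$. Let $n\ge n_0(t,K,B)$, and let $\Theta$ have capacity $W\in[n,n^t]$. There is a probability distribution $\nu$ on $t$-sets such that*
$$\sum_T\min\{\nu(T),Bq(T)\}\le C(t,K,B)\sqrt{\frac{W\log n}{n^t}}\qquad\text{for all }q\in Q(\Theta).$$

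We first deduce the results from these lemmas and then prove the lemmas. In Theorems 1(ii) and 2(ii), we may assume that $n$ is large. Smaller $n$ are covered by increasing $C$, since an overlap is at most one.

### B.1 Proofs of Theorem 1(ii) and Proposition 1

Take $t=r+1$ and $D=J$. A random-coefficient ARUM $\rho$ induces a mixture $q$ of the vectors $q_u$, and
$$\sigma_\rho(S,j)\le q(S\cup\{j\}).\tag{1}$$

Apply Lemma 4 to the class of all specifications, with $B=1$ and $W=Cn^h$. For each $T$, choose one ranking that puts $T$ on top and give it probability $\nu(T)$. Let $\hat\rho$ be the resulting random utility model. By (1),
$$O_r(\hat\rho,\rho)\le\sum_T\min\{\nu(T),q(T)\},$$
which proves Theorem 1(ii).

For Proposition 1, fix $\theta$. Each $q(T)$ is at most the probability, over $\varepsilon$, that $T$ is the top set of $u+\varepsilon$ for some $u\in U(\theta)$. By Lemma 2(a), these probabilities sum to at most $Cn^h$. Each $T$ corresponds to $t$ pairs $(S,j)$, so (1) gives the result. ∎

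### B.2 Proof of Theorem 2(ii)

Take $t=r+1$, logit shocks, and $D$ uniform over all subsets of $J$.

*Step 1: The cross-price derivatives of a mixed logit.* Differentiation gives
$$\partial_Ss_j(0)=r!\int\alpha^r\prod_{l\in S\cup\{j\}}\Lambda_l(u)\,dm,\qquad u_l=\eta_l+\beta\cdot x_l.$$
This depends only on $T=S\cup\{j\}$. After normalization, the induced distribution on $t$-sets is a mixture, over $u\in U(\theta)$, of the distributions
$$\kappa_u(T)=\frac{\prod_{l\in T}w_l}{\sum_{|T'|=t}\prod_{l\in T'}w_l},\qquad w_l=e^{u_l}.$$

*Step 2: $\kappa_u(T)\le4^tt!\,q_u(T)$.* Relabel so that $w_1\ge\dots\ge w_n$, and put $R_i=\sum_{l\ge i}w_l$. Deleting any $i-1$ products leaves weight at least $R_i$. Summing over ordered tuples of distinct products therefore gives
$$t!\sum_{|T'|=t}\prod_{l\in T'}w_l\ge R_1\cdots R_t.$$

Write $T=\{l_1<\dots<l_t\}$. With probability at least $4^{-t}$, the set $D$ contains $T$ and excludes $\{1,\dots,t\}\setminus T$. In that case $D\setminus\{l_1,\dots,l_{i-1}\}\subseteq\{i,\dots,n\}$ for each $i\le t$. By the logit formula for ranked choices, $l_1,\dots,l_t$ then come first, in this order, with probability at least
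$$\prod_{i=1}^t\frac{w_{l_i}}{R_i}\ge\frac{\kappa_u(T)}{t!}.$$

*Step 3: The target.* Take $\nu$ from Lemma 4, with $B=4^tt!$ and $W=Cn^h$. Let $\phi$ be a smooth density supported in $[0,1]$. Draw $T\sim\nu$, draw all $v_j$ independently from $\phi$, and subtract $3$ from the values outside $T$.

For $p$ near zero, type $T$ chooses only from $T$. For $j\in T$, its share is
$$\int\phi(y)\prod_{l\in T\setminus\{j\}}\Phi(y-p_j+p_l)\,dy,$$
where $\Phi$ is the distribution function of $\phi$. Hence $\partial_S\hat s_j(0)=\nu(S\cup\{j\})\int\phi^t$, and the normalized derivatives induce $\nu$ on $t$-sets.

By Steps 1 and 2, $O_r(\hat s,s)\le\sum_T\min\{\nu(T),Bq(T)\}$ for some $q\in Q(\Theta)$. Lemma 4 completes the proof. ∎

### B.3 Proof of Proposition 2

Condition on characteristics for which the conclusion of Lemma 2(b) holds. Repeat B.1 and B.2 with $r=1$, using that class and its capacity in Lemma 4. The resulting bound is $Cn^{-1/(2K)}(\log n)^{1/2+1/(2K)}$, which implies the stated one. ∎

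### B.4 Proof of Theorem 3(ii)

The classes $\mathcal P_K(\mu)$ increase with $K$, so we may take $K=2h$. Put
$$t=h+1,\qquad \bar\tau=1-\tau,\qquad \Delta=250t(K+1)^2.$$
There is $h_0=h_0(\tau)\ge2$ such that $\Delta h\bar\tau^{h-1}\le1/2$ for all $h\ge h_0$. We prove the bound $\tau^2\bar\tau^h/8$ for these $h$. Monotonicity in $K$ then gives the theorem with $c=\tau^2\bar\tau^{h_0}/8$.

*Step 1: The target.* Choose disjoint sets $J_0,J_1,\dots,J_\Delta$ with $|J_0|=\lfloor n/2\rfloor$ and $|J_i|=\lfloor n/(2\Delta)\rfloor$ for $i\ge1$. For each $j\in J_0$ and $1\le i\le\Delta$, independently draw a uniform $h$-subset $S_{ji}$ of $J_i$. Put $T_{ji}=S_{ji}\cup\{j\}$. There are $N=\Delta|J_0|$ such sets.

Apply Lemma 3 with $D$ as in Section 4, $W=Cn^h$, $A=2N\tau^{-h-1}$ and $\zeta=N/3$. As $n\to\infty$,
$$\lambda=\binom{|J_1|}{h}^{-1}=O(n^{-h}),\qquad A=O(n),\qquad a=O(\sqrt{n\log n}).$$
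Therefore $\zeta\log(\zeta/(ea))\ge(\Delta/12-o(1))\,n\log n\ge2nL$. For large $n$, we can thus fix the sets so that
$$\sum_{j,i}\min\{1,Aq(T_{ji})\}\le N/2\tag{2}$$
for every $q$ induced by a model in $\mathcal P_K(\mu)$.

Let $\hat\rho$ give equal weight to $N$ rankings. Ranking $(j,i)$ lists $S_{ji}$ first, then $j$, then the rest of $J_1\cup\dots\cup J_\Delta$, and then all other products.

*Step 2: Choice sets that isolate one ranking.* Consider the choice sets that contain $j$ and at least two elements of each $S_{jk}$ with $k\ne i$. Let $\mathcal F_{ji}$ consist of those containing no element of $S_{ji}$. Let $\mathcal G_{ji}$ consist of those containing exactly one.

For fixed $j$, these $2\Delta$ families are disjoint. We have $\hat\rho(D,j)=1/N$ on $\mathcal F_{ji}$ and $\hat\rho(D,j)=0$ on $\mathcal G_{ji}$. The sets $S_{jk}$ are disjoint and $\Pr(|D\cap S_{jk}|\le1)\le h\bar\tau^{h-1}$. Hence
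$$\Pr(\mathcal F_{ji})\ge\tau\bar\tau^h/2.$$

*Step 3: The error on these choice sets.* Fix $\rho\in\mathcal P_K(\mu)$ and its mixture $q$. Dropping the subscripts $ji$, put
$$f=\mathbb E[\rho(D,j)1_{\mathcal F}],\qquad g=\mathbb E[\rho(D,j)1_{\mathcal G}].$$

Take any ranking, and consider the sets $D\in\mathcal F$ from which it chooses $j$. There are two cases.

- If all of $S$ is ranked above $j$, then $T$ is the top set in $D\cup S$.
- Otherwise, fix $l\in S$ ranked below $j$. Then $j$ is also chosen from $D\cup\{l\}\in\mathcal G$.

The maps $D\mapsto D\cup S$ and $D\mapsto D\cup\{l\}$ are injective on $\mathcal F$. They multiply probabilities by $(\tau/\bar\tau)^h$ and $\tau/\bar\tau$, respectively. Averaging over rankings gives
$$f\le(\bar\tau/\tau)^hq(T)+(\bar\tau/\tau)g.$$
Consequently,
$$
\begin{aligned}
\mathbb E\big[|\hat\rho(D,j)-\rho(D,j)|\,1_{\mathcal F\cup\mathcal G}\big]
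&\ge\big(\Pr(\mathcal F)/N-f\big)_++g\\
&\ge\tau\Big[\big(\Pr(\mathcal F)/N-f\big)_++(\bar\tau/\tau)g\Big]\\
&\ge\tau\big(\Pr(\mathcal F)/N-(\bar\tau/\tau)^hq(T)\big)_+\\
&\ge\frac{\tau^2\bar\tau^h}{2N}\big(1-\min\{1,Aq(T)\}\big).
\end{aligned}
$$
Summing over $(j,i)$ and using (2) yields $2d_\tau(\hat\rho,\rho)\ge\tau^2\bar\tau^h/4$. ∎

### B.5 Proof of Lemma 2

In both parts, we absorb $\varepsilon$ into $\eta$.

*Part (a).* A top set is strictly separated by a hyperplane from the rest of the points $(x_j,\eta_j)\in\mathbb R^{K+1}$, $j\in D$. Strict separations survive small perturbations, so we may assume general position.

For fixed $d$ and $t$, half-spaces cut off $O(n^{\lfloor d/2\rfloor})$ subsets of size at most $t$ from any $n$ such points in $\mathbb R^d$ (Clarkson and Shor, 1989). Take $d=K+1$, so that $\lfloor d/2\rfloor=h$.

*Part (b).* Put $\delta=(\log n/n)^{1/K}$, and partition $\mathbb R^K$ into cubes of side $\delta$. Only $O(n)$ cubes meet the support, and each contains $O(\log n)$ points in expectation. By a Chernoff bound, with probability tending to one, every cube contains at most $C\log n$ points. Assume this event, and fix any $\eta$ and $D$.

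Cover the convex hull of the support by $O(\delta^{-K})$ balls of radius $\delta$, and fix one with center $y$. Let $\Gamma$ be the family of top pairs $T=\{j,j'\}$ whose midpoint $y_T=(x_j+x_{j'})/2$ lies in this ball. Choose a maximal subfamily $\Gamma_0$ of disjoint pairs. For each $T\in\Gamma_0$, choose $\beta_T$ that puts $T$ on top.

Suppose $|\Gamma_0|\ge2$. For distinct $T,T'\in\Gamma_0$, subtracting the two utility comparisons cancels the fixed effects:
$$(\beta_T-\beta_{T'})\cdot(x_j-x_l)>0\qquad(j\in T,\ l\in T').$$
In particular, the diameter $R$ of $\{\beta_T:T\in\Gamma_0\}$ is positive.

The two numbers $(\beta_T-\beta_{T'})\cdot(x_j-y_{T'})$, for $j\in T$, are positive. Their sum is $2(\beta_T-\beta_{T'})\cdot(y_T-y_{T'})\le4\delta R$. Hence
$$|(\beta_T-\beta_{T'})\cdot(x_j-x_{j'})|\le4\delta R\qquad\text{for }T=\{j,j'\}.$$
This also holds trivially when $T'=T$.

Let $T',T''$ attain the diameter, and put $w=(\beta_{T'}-\beta_{T''})/R$. Applying the last inequality twice gives $|w\cdot(x_j-x_{j'})|\le8\delta$ for every $\{j,j'\}\in\Gamma_0$. Every product covered by $\Gamma_0$ thus satisfies $|w\cdot(x_j-y)|\le5\delta$.

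Within the support, this slab meets $O(\delta^{1-K})$ cubes. So $\Gamma_0$ covers $O(n\delta)$ products, a bound that also holds when $|\Gamma_0|\le1$. By maximality, each pair in $\Gamma$ contains one of these products, say $j$. Its other member lies within $2\delta$ of $2y-x_j$, which leaves $O(\log n)$ possibilities.

Thus $|\Gamma|=O(n\delta\log n)$. Summing over the $O(n/\log n)$ balls gives $O(n^2\delta)$, as claimed. ∎

### B.6 Proof of Lemma 3

We use four standard facts.

- **(F1)** A list of $k$ real polynomials of degree at most $d\ge1$ in $v$ variables takes at most $(50dk)^v$ sign vectors in $\{-,0,+\}^k$ (Matoušek, 2002, Theorem 6.2.1).
- **(F2)** Suppose a class of events cuts out at most $G$ subsets from any $M$ points. In an iid sample of size $M$, the probability that some event's frequency differs from its probability by more than $\gamma$ is at most $8Ge^{-M\gamma^2/32}$ (Devroye, Györfi and Lugosi, 1996, Theorem 12.5).
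- **(F3)** The signs of the square minors of a real matrix $X$ determine the set of sign vectors of $Xw$ as $w$ varies. Indeed, they identify a basis of columns and its chirotope, which determines the covectors of the oriented matroid (Björner et al., 1999, Chapter 3).
- **(F4)** Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$-th variable. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $\mathbb Ee^{sZ}\le\exp((e^s-1)\mathbb EZ)$ for all $s$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.12).

*Step 1: Replace the shocks by a finite sample.* Let $M=n^{7t}$ and $\gamma=n^{-3t}$. Given points $(\varepsilon^k,D^k)$, $k\le M$, their top sets are determined by the signs of the $Mn^2$ affine functions
$$u\mapsto u_j-u_l+\varepsilon^k_j-\varepsilon^k_l.$$
By (F1), the events defining $q_u(T)$ cut out at most $n^t(50Mn^2)^n=e^{O(n\log n)}$ subsets of these points.

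Since $M\gamma^2\ge n^2$, (F2) shows that for large $n$ there is a sample whose frequencies $\bar q_u$ satisfy
$$|\bar q_u(T)-q_u(T)|\le\gamma\qquad\text{for all }u\in\mathbb R^J\text{ and all }T.$$
Fix this sample, and put $F(\theta)=\{\bar q_u:u\in U(\theta)\}$. Each $q\in Q(\Theta)$ is within $\gamma$, in every coordinate, of a point in the convex hull $\operatorname{co}F(\theta)$ for some $\theta\in\Theta$. Because $NA\gamma\le1$, it suffices to prove the bound $\zeta$ on these convex hulls.

Averaging the capacity bound over the sample also gives
$$\sum_T\max_{q\in F(\theta)}q(T)\le W\qquad(\theta\in\Theta).\tag{3}$$

*Step 2: Each $F(\theta)$ has at most $e^L$ elements, and there are at most $e^{nL}$ different sets $F(\theta)$.* Form a matrix $X(\theta)$ with $K+1$ columns and $R=Mn^2+1$ rows. Its rows are $(1,0,\dots,0)$ and the vectors
$$(\eta_j-\eta_l+\varepsilon^k_j-\varepsilon^k_l,\ x_j-x_l)\qquad(j,l\in J,\ k\le M).$$
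The signs of $X(\theta)(1,\beta)^\top$ determine $\bar q_u$. By (F1), $|F(\theta)|\le(50R)^K\le e^L$ for large $n$.

These sign vectors are exactly the sign vectors of $X(\theta)w$ that are positive in the first row. By (F3), $F(\theta)$ is therefore determined by the signs of the minors of $X(\theta)$. There are at most $(R+1)^{K+1}$ minors. Each is a polynomial of degree at most $K+1$ in the $n(K+1)$ coordinates of $\theta$.

Since $R+1\le n^{9t}$, (F1) bounds the number of sets $F(\theta)$, for large $n$, by
$$\big(50(K+1)(R+1)^{K+1}\big)^{n(K+1)}\le e^{nL}.$$

*Step 3: Bound the mean for one specification.* Fix $F=F(\theta)$ with $\theta\in\Theta$, and define
$$Z=\max_{q\in\operatorname{co}F}\sum_i\min\{1,Aq(T_i)\}.$$
For $\delta>0$, call $T$ *heavy* if $\max_{q\in F}q(T)>\delta$. By (3), at most $W/\delta$ sets are heavy. The expected number of heavy $T_i$ is therefore at most $\lambda W/\delta$.

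Let $Y_q$ be the sum of $q(T_i)$ over those $T_i$ that are not heavy. Since $Y_q$ is linear in $q$,
$$Z\le\#\{i:T_i\text{ is heavy}\}+A\max_{q\in F}Y_q.$$
For $q\in F$, the summands of $Y_q$ are independent and lie in $[0,\delta]$. Moreover, $\mathbb EY_q\le\lambda\sum_Tq(T)\le\lambda$. The inequality $e^y\le1+2y$ on $[0,1]$ gives $\mathbb Ee^{Y_q/\delta}\le e^{2\lambda/\delta}$.

By Jensen's inequality and Step 2, $\mathbb E\max_{q\in F}Y_q\le\delta L+2\lambda$. Choosing $\delta=\sqrt{\lambda W/(AL)}$ yields
$$\mathbb EZ\le\lambda W/\delta+A\delta L+2\lambda A=a.$$

*Step 4: Pass to all specifications.* Define $Z_i$ like $Z$, with the $i$-th term omitted. If $q^*$ attains $Z$, then
$$0\le Z-Z_i\le\min\{1,Aq^*(T_i)\}.$$
The right sides sum to $Z$, so (F4) applies. This property of maxima of sums is standard; see Vondrák (2010). Markov's inequality with $s=\log(\zeta/a)>0$ gives
$$\Pr(Z\ge\zeta)\le(ea/\zeta)^\zeta\le e^{-2nL}.$$
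A union bound over the at most $e^{nL}$ sets $F$ completes the proof. ∎

### B.7 Proof of Lemma 4

Draw $N=\lceil\sqrt{WLn^t}\,\rceil$ independent uniform $t$-sets. Put $A=BN$ and $\lambda=N/\binom nt$. For large $n$, both $N$ and $A$ are at most $n^{t+1}$.

Here $\lambda A=O(WL)$, so $a\le C_1WL$ for a constant $C_1\ge1$ depending only on $t$ and $B$. Take $\zeta=e^2C_1WL$. Because $W\ge n$,
$$\zeta\log(\zeta/(ea))\ge\zeta\ge2nL.$$

Fix a realization satisfying the conclusion of Lemma 3, and let $\nu$ be its empirical distribution. For every $q\in Q(\Theta)$,
$$\sum_T\min\{\nu(T),Bq(T)\}\le\frac1N\sum_i\min\{1,BNq(T_i)\}\le\frac{\zeta+1}{N}=O\Big(\sqrt{WL/n^t}\Big).\qquad∎$$

## C Proof of Theorem 1(iii)

Let $K=2h$, $\ell=r+1-h$ and $k=\lceil\sqrt n\rceil$.

*Step 1: Select a cluster of products.* For each pair $(S,j)$, fix an $h$-subset $H$ of $S$. Say that a $k$-set $G$ *covers* the pair if $G$ is disjoint from $H$ and contains the other $\ell$ elements of $S\cup\{j\}$.

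For large $n$, a uniform $G$ covers a given pair with probability
$$\binom{n-r-1}{k-\ell}\Big/\binom nk\ge c\,n^{-\ell/2}.$$
We can therefore fix $G$ whose covered pairs have total $\sigma_{\hat\rho}$-mass $\kappa\ge c\,n^{-\ell/2}$.

*Step 2: Construct the model.* Put $z_j=0$ on $G$ and $z_j=j$ elsewhere. Let $x_j=(z_j,\dots,z_j^K)$ and $\eta_j=\alpha1\{j\in G\}$. For a covered pair, define
$$P(z)=\prod_{l\in H}(z-l)^2,\qquad f(z)=\frac{P(0)-P(z)}{P(0)-1/2}.$$
We have $P\ge1$ at every integer outside $H$. Hence $f>1$ on $H$, and $f<1$ at all other integers.

The polynomial $f$ has degree $K$ and no constant term, so $\alpha f(z_l)=\beta\cdot x_l$ for some $\beta$. Systematic utility is then above $\alpha$ on $H$, equal to $\alpha$ on $G$, and below $\alpha$ elsewhere. All gaps are proportional to $\alpha$.

As $\alpha\to\infty$, this consumer ranks $H$ first and then ranks $G$ in uniformly random order, because the shocks are iid. The pair $(S,j)$ thus arises with limiting probability at least $k^{-\ell}$.

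Give this $\beta$ weight $\sigma_{\hat\rho}(S,j)/\kappa$, and call the mixture over covered pairs $\rho_\alpha$. Then
$$\liminf_{\alpha\to\infty}O_r(\hat\rho,\rho_\alpha)\ge\kappa\min\{1,k^{-\ell}/\kappa\}=\min\{\kappa,k^{-\ell}\}\ge c'n^{-\ell/2}.$$
A sufficiently large $\alpha$ gives the claim. ∎

## References

Alon, N., P. Frankl and V. Rödl (1985): "Geometrical Realization of Set Systems and Probabilistic Communication Complexity," *Proceedings of FOCS*.

Arvanitakis, D., V. Chatziafratis and Y. Luo (2026): "Provable Accuracy Collapse in Embedding-Based Representations under Dimensionality Mismatch," arXiv:2605.03346.

Athey, S. and G. Imbens (2007): "Discrete Choice Models with Multiple Unobserved Choice Characteristics," *International Economic Review*, 48.

Berry, S. (1994): "Estimating Discrete-Choice Models of Product Differentiation," *RAND Journal of Economics*, 25.

Berry, S., J. Levinsohn and A. Pakes (1995): "Automobile Prices in Market Equilibrium," *Econometrica*, 63.

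Björner, A., M. Las Vergnas, B. Sturmfels, N. White and G. Ziegler (1999): *Oriented Matroids*, 2nd ed., Cambridge University Press.

Block, H. and J. Marschak (1960): "Random Orderings and Stochastic Theories of Responses," in *Contributions to Probability and Statistics*, Stanford University Press.

Boucheron, S., G. Lugosi and P. Massart (2013): *Concentration Inequalities*, Oxford University Press.

Chang, H., Y. Narita and K. Saito (2022): "Approximating Choice Data by Discrete Choice Models," arXiv:2205.01882.

Chierichetti, F., R. Kumar and A. Tomkins (2021): "Light RUMs," *Proceedings of ICML*.

Clarkson, K. and P. Shor (1989): "Applications of Random Sampling in Computational Geometry, II," *Discrete and Computational Geometry*, 4.

Conlon, C. and J. Mortimer (2021): "Empirical Properties of Diversion Ratios," *RAND Journal of Economics*, 52.

Devroye, L., L. Györfi and G. Lugosi (1996): *A Probabilistic Theory of Pattern Recognition*, Springer.

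Diewert, W. E. (1971): "An Application of the Shephard Duality Theorem: A Generalized Leontief Production Function," *Journal of Political Economy*, 79.

Gale, D. (1963): "Neighborly and Cyclic Polytopes," *Proceedings of Symposia in Pure Mathematics*, 7.

Goldszmidt, A., L. Henry de Frahan, J. List, M. Mogstad, I. Muir and A. Torgovitsky (2026): "Price Elasticities in Mixed Logit Demand Models," arXiv:2612.38142.

Lu, J. and K. Saito (2022): "Mixed Logit and Pure Characteristics Models," working paper.

Matoušek, J. (2002): *Lectures on Discrete Geometry*, Springer.

McFadden, D. and K. Train (2000): "Mixed MNL Models for Discrete Response," *Journal of Applied Econometrics*, 15.

Norets, A. and S. Takahashi (2013): "On the Surjectivity of the Mapping between Utilities and Choice Probabilities," *Quantitative Economics*, 4.

Ohsaka, N. and R. Togashi (2023): "Curse of 'Low' Dimensionality in Recommender Systems," *Proceedings of SIGIR*.

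Vondrák, J. (2010): "A Note on Concentration of Submodular Functions," arXiv:1005.2791.

Wang, Z., H. Yin, L. Liu, H. Tong, Y. Song, G. Wong and S. See (2026): "$\mathbb R^{2k}$ is Theoretically Large Enough for Embedding-based Top-$k$ Retrieval," arXiv:2601.20844.
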